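\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{Convergence in rank of Tomlin's HOTS algorithm can take exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomlin's HOTS algorithm ranks web pages by scores that solve a matrix balancing equation. Fercoq proved that these scores converge linearly. We show that the ranking itself may take exponentially long to converge.

Fix a rational value of the parameter $\alpha\in(1/2,1)$. Started from the uniform vector, the effective HOTS algorithm needs $2^{\Theta(n)}$ iterations to order the pages with distinct scores, in the worst case over the $n$-page graphs that have a HOTS vector. For PageRank, $O(n\log n)$ iterations suffice. The lower bound holds on graphs of bounded degree on which the scores converge at a rate independent of $n$, and the misplaced pages are the $\Omega(n)$ best ones.

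With a constant number of misplaced top pages, the lower bound holds at once for all initial vectors whose entries lie within a prescribed ratio, and for coordinate descent in any order. After one hub page is added, it also holds for the ideal HOTS algorithm and for Osborne's iteration with the hub updated first.
\end{abstract}

\section{Introduction}

A link-based ranking algorithm computes a score for each page of a web graph, but what a search engine uses is the order of the scores. For PageRank~\cite{BP}, fast convergence of the scores implies that the order is found after polynomially many iterations. This paper asks whether the same holds for the HOTS algorithm of Tomlin~\cite{Tomlin}, whose scores come from the dual variables of a maximum entropy flow problem.

Fercoq~\cite{Fercoq} proved that HOTS converges linearly. He treated an ideal version, which balances an irreducible matrix, and an effective version, in which a fraction $1-\alpha$ of the flow enters an artificial node. He compared both with coordinate descent. He also observed that the rate worsens on large graphs and looked for a variant with a better rate.

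Coordinate descent for matrix balancing goes back to Osborne~\cite{Osborne} and to Schneider and Zenios~\cite{SZ}. Its complexity was bounded in~\cite{ORY,AP,CAD}, and second order methods were developed in~\cite{CMTV}. Upper and lower bounds for the related Sinkhorn--Knopp algorithm are given in~\cite{He}. These results concern the accuracy of the scaling. We know of no earlier bound on the time that HOTS, or a matrix balancing iteration, needs to find the order of the scores.

The closest work is that of Peserico and Pretto~\cite{PP}, who showed that the HITS algorithm may need exponentially many iterations to find its best pages. In their examples the scores converge slowly too: the pages that are wrongly ranked high have limit score zero.

In this paper, we show that HOTS can be exponentially slow in rank even when it is fast in score (Theorem~\ref{thm:lower}). For every $\alpha\in(1/2,1)$ we construct unweighted graphs of bounded degree with $n$ pages on which the error in the scores after $t$ iterations is at most $Cq^t$, with $C$ and $q<1$ independent of $n$. Yet from a constant time until time $2^{\Omega(n)}$, the best pages of the iterate and the true best pages form disjoint sets. For the uniform initial vector, these sets have $\Omega(n)$ elements. With sets of constant size, one graph works for all initial vectors whose entries lie within a ratio fixed in advance, and for coordinate descent in any order. Adding a hub page gives the same conclusions for the ideal HOTS algorithm, and the constant size version for Osborne's iteration with the hub updated first.

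We then prove an upper bound of $2^{O(n)}$ iterations for the effective algorithm, for rational $\alpha$ and under the hypothesis of Fercoq's convergence theorem (Theorem~\ref{thm:upper}). The worst case is thus $2^{\Theta(n)}$, and it remains so among graphs with a size-independent rate. For the ideal algorithms the upper bound is $2^{O(m)}$ on graphs with $m$ arcs, which matches the lower bound on sparse graphs.

The construction has two parts. The first makes two scores differ by a doubly exponentially small amount. Repeated squaring is the classical source of such numbers (see~\cite{EY} and~\cite[Example~13]{JPT}). We carry it out in an unweighted graph with a gadget modelled on the parity gadget of Cai, F\"urer and Immerman~\cite{CFI}. The second part delays the better pages by linking them to one another. It builds on the remark in~\cite{Fercoq} that the diagonal of a matrix affects the iteration but not the balancing.

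Section~\ref{sec:algos} recalls the algorithms. Section~\ref{sec:static} constructs the nearly equal scores. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:comp} compares them with PageRank.

\section{The HOTS algorithms and convergence in rank}\label{sec:algos}

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a directed graph with $n\ge2$ pages. We work with potentials $p\in\mathbb R^n$, the score of page $i$ being $e^{p_i}$. We write $\osc(p)=\max_ip_i-\min_ip_i$, so that $\osc(p-p')$ is the Hilbert distance between two score vectors. Fix $\alpha\in(1/2,1)$ and set $\gamma=(1-\alpha)/(2\alpha-1)$. Let
\begin{gather*}
Z(p)=\sum_{i,j}A_{ij}e^{p_i-p_j},\qquad S(p)=\sum_ie^{p_i},\qquad T(p)=\sum_ie^{-p_i},\\
H=\tfrac12\log(S/T),\qquad \mathcal E=\gamma Z/\sqrt{ST},\qquad \Theta=\log Z+\gamma\log(ST),
\end{gather*}
and
\[
\varphi_i(p;z,\eps)=\frac12\log\Big(\sum_jA_{ji}e^{p_j}+\eps e^{z}\Big)-\frac12\log\Big(\sum_jA_{ij}e^{-p_j}+\eps e^{-z}\Big).
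\]
A \emph{sweep} with parameters $(z,\eps)$ replaces each $p_i$ once by $\varphi_i(p;z,\eps)$. In a \emph{simultaneous} sweep all pages are updated together. In a \emph{sequential} sweep they are updated one at a time, using the latest values. The order may change from one sweep to the next. All computations are exact.

\begin{algorithm}
\caption{Ideal algorithm}\label{alg:ideal}
Given $p^t$, obtain $p^{t+1}$ by a sweep with $\eps=0$.
\end{algorithm}

\begin{algorithm}
\caption{Effective algorithm}\label{alg:eff}
Given $p^t$, obtain $p^{t+1}$ by a sweep with $z=H(p^t)$ and $\eps=\mathcal E(p^t)$.
\end{algorithm}

With simultaneous sweeps, these are the ideal and effective HOTS algorithms of~\cite{Fercoq}. Indeed, $\eps e^z=\gamma Z/T$ and $\eps e^{-z}=\gamma Z/S$ are the terms written there as $e^{a}y_{n+1}$ and $e^{-b}/y_{n+1}$. With sequential sweeps, Algorithm~\ref{alg:ideal} is the coordinate descent of~\cite{Osborne,SZ}. Algorithm~\ref{alg:eff} is then coordinate descent for the effective problem, with the three global multipliers refreshed together once per sweep.

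The fixed points of Algorithms~\ref{alg:ideal} and~\ref{alg:eff} are the minimizers of the convex functions $Z$ and $\Theta$, respectively. We denote such a minimizer by $p^*$; then $e^{p^*}$ is the HOTS vector.

Tomlin's network is the graph together with an artificial node joined in both directions to every page. We call the graph \emph{admissible} if this network carries a circulation of total mass $1$, positive on every arc, that sends mass $1-\alpha$ into the artificial node.

\begin{theorem}[\cite{Fercoq}]\label{thm:fercoq}
If $A$ is irreducible, then $Z$ has a minimizer, unique up to an additive constant. If also $A+A^T$ is primitive, the ideal HOTS algorithm converges linearly to a minimizer. If the graph is admissible, then $\Theta$ has a minimizer, unique up to an additive constant, and the effective HOTS algorithm converges linearly to a minimizer.
\end{theorem}

\begin{lemma}\label{lem:adm}
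The following are equivalent: the graph is admissible; it has a walk with more than $1/\gamma$ arcs; $\Theta$ has a minimizer. In this case $\Theta\ge c_\alpha\log(ST)$, where $c_\alpha>0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Suppose that the graph is admissible and has no such walk. Then it is acyclic, and the circulation is a sum of cycles through the artificial node, each with at most $1/\gamma$ hyperlinks. By positivity, one of these cycles can be chosen with no hyperlink. The mass $2\alpha-1$ on hyperlinks is then smaller than $(1-\alpha)/\gamma=2\alpha-1$, a contradiction.

Next, take a walk with $l=\lfloor1/\gamma\rfloor+1$ arcs. The product of the terms $e^{p_i-p_j}$ along it is at least $1/(ST)$, so $Z\ge(ST)^{-1/l}$. This gives the inequality with $c_\alpha=\gamma-1/l$. As $\log(ST)\ge\osc(p)$, a minimizer exists.

Finally, at a minimizer, put $e^{p_i-p_j}$ on each hyperlink, $\gamma Ze^{p_i}/S$ on the arc from $i$ to the artificial node and $\gamma Ze^{-p_i}/T$ on the reverse arc. Dividing by $(1+2\gamma)Z$ gives the required circulation.
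\end{proof}

\begin{definition}
A run $(p^t)$ \emph{converges in rank within $N$ sweeps} if $p_i^t>p_j^t$ for all $t\ge N$ and all pages $i,j$ with $p_i^*>p_j^*$.
\end{definition}

Nothing is required of pages with equal limit scores, so exact ties cannot cause a lower bound.

\section{A graph with nearly equal scores}\label{sec:static}

In this section $\eps>0$ is a free parameter. The function
\[
\Psi_\eps=Z+\eps(S+T)
\]
is $2\eps$-strongly convex. Its minimizer $p(\eps)$ depends continuously on $\eps$ and is the only solution of the equations $p_i=\varphi_i(p;0,\eps)$. Summing the partial derivatives of $\Psi_\eps$ gives $S=T$ at this point, so $H(p(\eps))=0$.

Given positive integers $L\ge2$, $k$, $r$ and $B$, the graph $G_0$ has three parts.
\begin{enumerate}
\item \emph{Two paths} $c_0^+\to c_1^+\to\dots\to c_L^+$ and $c_1^-\to\dots\to c_L^-$. We set $w_0^\pm=c_L^\pm$.
\item \emph{Squaring stages.} For $0\le j<k$, we add two pages $w_{j+1}^\pm$ and four pages $h_j^{\sigma,\tau}$, where $\sigma,\tau\in\{+,-\}$. The arcs are
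\[
w_j^\sigma\to h_j^{\sigma,\tau},\qquad h_j^{\sigma,\tau}\to w_j^\tau,\qquad h_j^{\sigma,\tau}\to w_{j+1}^{\sigma\tau},
\]
where $\sigma\tau$ is the product of the signs.
\item \emph{Two trees.} Each of $w_k^+$ and $w_k^-$ is the root of a complete binary tree of depth $r$, directed away from the root. The sets of leaves are $U$ and $V$, respectively. Each leaf also receives links from $B$ new pages, its \emph{feeders}, which have no other links.
\end{enumerate}
Pages outside $U\cup V$ are called \emph{ordinary}. An ordinary page has at most two outlinks and at most four inlinks, and its inlinks come from ordinary pages.

\begin{lemma}\label{lem:sym}
Let $\Sigma:\mathbb R^N\to\mathbb R$ be differentiable and $\mu$-strongly convex. Suppose that it is invariant under an involution $\pi$ of the coordinates that exchanges $u$ and $v$. Let $\mathbf e_u$ be the $u$th basis vector. If $\nabla\Sigma(p)=\lambda\mathbf e_u$ with $\lambda>0$, then $p_u>p_v$ and
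\[
\sum_{\{i,j\}\text{ exchanged by }\pi}(p_i-p_j)^2\le(\lambda/\mu)^2.
\]
\end{lemma}

\begin{proof}
We have $\nabla\Sigma(\pi p)=\lambda\mathbf e_v$, so $\pi p\ne p$. Strong convexity gives
\[
0<\mu\norm{p-\pi p}_2^2\le\lambda\langle\mathbf e_u-\mathbf e_v,p-\pi p\rangle=2\lambda(p_u-p_v)\le\sqrt2\,\lambda\norm{p-\pi p}_2 .
\]
The sum in the statement equals $\norm{p-\pi p}_2^2/2$.
\end{proof}

\begin{proposition}\label{prop:static}
Let $0<\eps_-\le\eps_+$ and $M\ge1$. There are $L$, $B$ and $\bar p$ such that, for all $k,r\ge1$ and $\eps\in[\eps_-,\eps_+]$, the vector $p=p(\eps)$ of $G_0$ has the following properties.
\begin{enumerate}
\item[(a)] We have $\norm p_\infty\le\bar p$. The vector $p$ takes a single value $p_U$ on $U$ and a single value $p_V$ on $V$. Both values exceed $\log M+2$ and the potentials of all ordinary pages.
\item[(b)] We have $0<p_U-p_V\le2^{-2^k}$.
\end{enumerate}
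\end{proposition}

\begin{proof}
(a) Let $R=1+4/\eps_-$. The largest ordinary score $Y$ satisfies $Y^2\le1+4Y/\eps$, so $Y\le R$. Leaves have no outlinks, so their scores are at least $1$. If the smallest ordinary score is $1/Y<1$, it follows that $Y^2\le1+2Y/\eps$, and again $Y\le R$. Thus ordinary scores lie in $[1/R,R]$.

The squared score of a leaf therefore lies between $B/(R\eps_+)$ and $1+(B+1)R/\eps_-$. We choose $B>R\eps_+\max(R,e^2M)^2$. The automorphisms of each tree act transitively on its leaves, so uniqueness of $p$ gives the rest of (a).

(b) Call \emph{twins} the pairs $(c_i^+,c_i^-)$ with $i\ge1$, the pairs $(w_j^+,w_j^-)$, and the pairs of corresponding vertices of the two trees. For twins $(u,v)$, consider the subgraph formed by $u$, $v$ and everything that follows them in the construction. For tree vertices, this means their two subtrees with the feeders. The only arcs between this subgraph and the rest of $G_0$ enter $u$ or $v$.

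The subgraph has an involutive automorphism exchanging $u$ and $v$. For tree vertices, including the roots, it exchanges the two subtrees. For $w_j^\pm$ with $j<k$, it exchanges $w_j^+$ with $w_j^-$ and $h_j^{\sigma,\tau}$ with $h_j^{-\sigma,-\tau}$, and fixes all other pages. For $c_i^\pm$, it acts as for $w_0^\pm$ and also exchanges the remaining parts of the paths.

Let $\Sigma_0$ be the function $\Psi_\eps$ of the subgraph. We apply Lemma~\ref{lem:sym}, with $\mu=2\eps$, to the restriction of $p$ and to a symmetric function $\Sigma$ built from $\Sigma_0$. There are two cases.

\emph{Twins on the paths or below the roots.} Let $a_+$ and $a_-$ be the potentials of the predecessors of $u$ and $v$, regarded as constants. For $c_1^\pm$, set $e^{a_-}=0$. Take $\Sigma=\Sigma_0+e^{a_-}(e^{-p_u}+e^{-p_v})$. Stationarity of $\Psi_\eps$ gives $\nabla\Sigma=\lambda\mathbf e_u$, where
\begin{equation}\label{eq:lin}
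\lambda=(e^{a_+}-e^{a_-})e^{-p_u}.
\end{equation}

\emph{The twins $w_{j+1}^\pm$.} Let $a_\pm$ be the potentials of $w_j^\pm$, and set
\[
f(a)=\sqrt{e^a+\eps},\quad g(a,o)=\sqrt{e^{-a}+e^{-o}+\eps},\quad \chi_\pm(o)=2\sum_{\sigma\tau=\pm}f(a_\sigma)g(a_\tau,o).
\]
The functions $\chi_\pm$ are convex. If $o$ is the potential of $w_{j+1}^{\sigma\tau}$, then $h_j^{\sigma,\tau}$ has score $f(a_\sigma)/g(a_\tau,o)$. Its arc to $w_{j+1}^{\sigma\tau}$ thus contributes
\[
-e^{-o}f(a_\sigma)/g(a_\tau,o)=\partial_o\big[2f(a_\sigma)g(a_\tau,o)\big]
\]
to the partial derivative of $\Psi_\eps$ at that page. Hence $p$ is stationary for $\Sigma_0+\chi_+(p_u)+\chi_-(p_v)$. Take $\Sigma=\Sigma_0+\chi_-(p_u)+\chi_-(p_v)$. Then $\nabla\Sigma=\lambda\mathbf e_u$, where $\lambda=\chi_-'(p_u)-\chi_+'(p_u)$, that is,
\begin{equation}\label{eq:square}
\lambda=e^{-p_u}\big(f(a_+)-f(a_-)\big)\Big(\frac1{g(a_+,p_u)}-\frac1{g(a_-,p_u)}\Big).
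\end{equation}

Both $f$ and $1/g$ are strictly increasing in $a$. Starting from $c_1^\pm$, induction gives $\lambda>0$ and $p_u>p_v$ for all twins. In particular $p_U>p_V$.

It remains to bound the differences. The constants $K_1,K_2,K_3\ge1$ below depend only on $\eps_\pm$, because only ordinary potentials are involved. The lemma at $c_1^\pm$ gives $\sum_{i=1}^L(p_{c_i^+}-p_{c_i^-})^2\le K_1^2$. So the difference at some index $i<L$ is at most $K_1/\sqrt{L-1}$. Write $d_j=p_{w_j^+}-p_{w_j^-}$. The lemma at $c_{i+1}^\pm$ and~\eqref{eq:lin} give $d_0\le K_2/\sqrt{L-1}$.

By~\eqref{eq:square}, the lemma at $w_{j+1}^\pm$ gives $d_{j+1}\le K_3d_j^2$. At $w_k^\pm$ the involution exchanges $U$ and $V$, so it also gives $p_U-p_V\le K_3d_{k-1}^2$. Choose $L$ so that $K_3d_0\le1/2$. Then $K_3d_j\le2^{-2^j}$ for all $j$, and (b) follows.
\end{proof}

\section{The lower bound}\label{sec:lower}

Given a graph $G$, let $\widehat G$ be obtained by adding a \emph{hub} page, linked in both directions to every page of $G$. We consider three kinds of runs:
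\begin{enumerate}
\item[(E)] Algorithm~\ref{alg:eff} on $G$, with simultaneous sweeps or with sequential sweeps in any orders;
\item[(J)] Algorithm~\ref{alg:ideal} on $\widehat G$, with simultaneous sweeps;
\item[(O)] Algorithm~\ref{alg:ideal} on $\widehat G$, with sequential sweeps that begin with the hub and continue in any order.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Let $\alpha\in(1/2,1)$ and $M\ge1$. There are positive constants $D$, $t_0$, $C$, $c$ and $q<1$, depending only on $\alpha$ and $M$, with the following property. For every large $n$, there is an admissible graph $G$ with $n$ pages, no loops, and indegrees and outdegrees at most $2D$. It contains disjoint sets $U,V$ of $D$ pages such that every run {\rm(E)}, {\rm(J)} or {\rm(O)} with $\osc(p^0)\le\log M$ satisfies:
\begin{enumerate}
\item[(i)] $\osc(p^t-p^*)\le Cq^t$ for all $t\ge0$;
\item[(ii)] in $p^*$, every page of $U$ is strictly above every page outside $U$;
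\item[(iii)] in $p^t$, every page of $V$ is strictly above every page of $U$, for all $t$ with $t_0\le t\le2^{cn}$.
\end{enumerate}
If only simultaneous sweeps from $p^0=0$ are considered, the same holds for a graph with $\abs U=\abs V\ge cn$.
\end{theorem}

The rest of this section proves the theorem. Until the last step, $C\ge1$ and $\eta\in(0,1/4]$ denote constants that depend only on $\alpha$ and $M$, and \emph{not on $D$}. We may enlarge $C$ and reduce $\eta$ finitely many times. The number $D$ is a sufficiently large power of two, and $\delta=D^{-2}$.

\emph{The graph.} Take $L,B,\bar p$ from Proposition~\ref{prop:static}, with $\eps_-=\min(1,\gamma/2)$ and $\eps_+=\max(1,2\gamma)$. Let $k=\lfloor\delta n/36\rfloor$. For the main statement take $2^r=D$. For the last statement, let $2^r$ be the largest power of two not exceeding $\delta n/(3(2B+D+4))$.

Split $U$ into groups of $D$ pages, each group being the set of leaves of a subtree. Add all arcs between distinct pages of the same group, and call the groups \emph{cliques}. The \emph{core} is the resulting graph, with one isolated page added if parity requires it. It has at most $2L+12k+(2B+D+4)2^r$ pages and at most as many arcs. This is at most $\delta n$ for large $n$.

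Complete the core to a graph $G$ with $n$ pages by adding disjoint $2$-cycles. Their pages form the \emph{padding} $\Pi$. The degrees of $G$ are at most $2D$ when $D\ge B+4$, and $G$ is admissible by Lemma~\ref{lem:adm}. The graph $\widehat G$ is strongly connected and has cycles of lengths $2$ and $3$, so Theorem~\ref{thm:fercoq} applies to it.

\emph{The limit.} Extend the vector $p(\eps)$ of $G_0$ by zero on the new pages. It is constant on $U$, so the clique arcs cancel in the gradient of $\Psi_\eps$. Hence it is also the vector $p(\eps)$ of $G$.

For runs (J) and (O), set $\eps^*=1$. Since $H(p(1))=0$, the vector $p(1)$ with hub potential $0$ is a fixed point. For runs (E), note that $Z$, $S$ and $T$ all equal $n(1+O(\delta))$ at $p(\eps)$, uniformly for $\eps\in[\gamma/2,2\gamma]$. So $\mathcal E(p(\eps))=\gamma(1+O(\delta))$. By continuity, $\mathcal E(p(\eps^*))=\eps^*$ for some $\eps^*$ in this interval. In all cases we may take $p^*=p(\eps^*)$, and Proposition~\ref{prop:static} gives (ii).

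\emph{The errors.} From now on vectors are indexed by the pages of $G$. In all three kinds of runs, $p^{t+1}$ comes from $p^t$ by a sweep on $G$ with parameters $(z_t,\eps_t)$, where:
\begin{itemize}
\item in (E), $z_t=H(p^t)$ and $\eps_t=\mathcal E(p^t)$;
\item in (O), $z_t=H(p^t)$ and $\eps_t=1$;
\item in (J), $z_0$ is the initial hub potential, $z_{t+1}=H(p^t)$ and $\eps_t=1$.
\end{itemize}
At time $t$, define
\[
x=p^t-z_t-p^*,\qquad x^+=p^{t+1}-z_t-p^*,\qquad s=z_{t+1}-z_t,\qquad \xi=\log(\eps_t/\eps^*).
\]
A prime denotes the value at time $t+1$, so $x'=x^+-s$. Let
\begin{gather*}
E=\norm x_\infty,\qquad E_c=\max_{i\in\text{core}}\abs{x_i},\qquad b=\max_{i\in\text{core}\setminus U}\abs{x_i},\\
\kappa=-\max_{u\in U}x_u,\qquad \omega=\osc(x_U).
\end{gather*}
Thus $\kappa$ measures how far $U$ lags behind its limit. We shall show that it soon exceeds every error outside $U$, and that it does so forever.

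Let $I$ be the smallest interval containing $0$ and the entries of $x_\Pi$. In runs (E) and (O), let $a$ be its length $\abs I$. In runs (J), let $a=\norm{x_\Pi}_\infty+2\osc(x_\Pi)$. In all cases $\norm{x_\Pi}_\infty\le\abs I\le a\le5\norm{x_\Pi}_\infty$. Finally, set
\[
a_0=5\log M+1,\qquad \Lambda=\bar p+3a_0+2 .
\]

\begin{lemma}\label{lem:sweep}
Suppose that $E\le\Lambda$ at time $t$. Then $\abs\xi\le2a+C\delta E$, and every point of $I'+s$ is within $C\delta E$ of $I$. Every entry of $x_U^+$ is within $CE/D$ of $[\min x_U,\max x_U]$. Moreover,
\begin{align}
a'&\le(1-\eta)a+C\delta E,\label{eq:a}\\
E_c'&\le(1-\eta/D)E_c+3a+C\delta E,\label{eq:Ec}\\
b'&\le(1-\eta)E_c+3a+C\delta E,\label{eq:b}\\
\omega'&\le(1-\eta)\omega+CE/D,\label{eq:omega}\\
\kappa-a-CE/D\le\kappa'&\le\kappa+\omega+a+CE/D.\label{eq:kappa}
\end{align}
\end{lemma}

\begin{proof}
\emph{The parameter $\eps_t$.} In runs (J) and (O), $\xi=0$. In runs (E), apply the mean value theorem between $p^*$ and $p^*+x$. The change in $\log Z$ is a convex combination of the numbers $x_i-x_j$ over the arcs. The changes in $\log S$ and $-\log T$ are convex combinations of the $x_i$. All potentials on the segment are bounded by $\bar p+\Lambda$, so the core has weight at most $C\delta$ in each combination. Hence $\abs\xi\le2a+C\delta E\le CE$.

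\emph{One update.} Regard $\varphi_i$ as a function of $p$, $z+\log\eps$ and $z-\log\eps$. Its gradient is a probability vector. The mean value theorem gives
\begin{equation}\label{eq:rep}
x_i^+=\sum_jP_{ij}\tilde x_j+P_{i0}\,\xi_i,\qquad\abs{\xi_i}\le\abs\xi .
\end{equation}
Here $j$ runs over the neighbours of $i$ in $G$, and the weights, including $P_{i0}$, are nonnegative with sum $1$. The value $\tilde x_j$ is $x_j^+$ if $j$ was updated before $i$, and $x_j$ otherwise.

By induction along the sweep, $\norm{x^+}_\infty\le\max(E,\abs\xi)\le CE$. So each term of the two sums in $\varphi_i$ lies in $[1/C,C]$ on the relevant segment. Counting these terms gives
\begin{equation}\label{eq:weights}
P_{i0}\ge\eta\quad(i\notin U),\qquad P_{i0}\ge\eta/D\quad(i\in U).
\end{equation}
It also gives $\eta/D\le P_{uv}\le C/D$ for distinct $u,v$ in a clique. The other weights of such a page $u$ have sum at most $C/D$.

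\emph{The padding.} If $i\in\Pi$ has partner $j$, then $x_i^+=\psi(\tilde x_j)$, where
\[
\psi(y)=\tfrac12\log\frac{e^y+\eps_t}{e^{-y}+\eps_t}.
\]
We have $\psi(0)=0$ and $0<\psi'\le1-\eta$ on $I$. So the entries of $x_\Pi^+$ lie in $(1-\eta)I\subseteq I$.

In runs (E) and (O), $s=H(p^*+x^+)-H(p^*)$. This is a convex combination of the entries of $x^+$, in which the core has weight at most $C\delta$. Thus $s$ is within $C\delta E$ of $(1-\eta)I$. The interval $I'+s$ is spanned by $s$ and the entries of $x_\Pi^+$, which gives~\eqref{eq:a}.

In runs (J), $s=H(p^*+x)-H(p^*)$ is within $C\delta E$ of some $\bar x\in[\min x_\Pi,\max x_\Pi]$. As $\eps_t=1$, we have $\psi(y)=y/2$. So $x_i'$ is within $C\delta E$ of $(x_j-\bar x)/2-\bar x/2$. Therefore
\[
\osc(x_\Pi')=\tfrac12\osc(x_\Pi),\qquad \norm{x_\Pi'}_\infty\le\tfrac12\osc(x_\Pi)+\tfrac12\norm{x_\Pi}_\infty+C\delta E,
\]
and $a'\le\frac34a+C\delta E$. In all cases the claim on $I'+s$ holds, and $\abs s\le a+C\delta E$.

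\emph{The core.} Core pages have only core neighbours. By induction in~\eqref{eq:rep}, the values they read have modulus at most $\max(E_c,\abs\xi)$. Hence $\abs{x_i^+}\le(1-P_{i0})E_c+\abs\xi$. With~\eqref{eq:weights} and the bounds on $\xi$ and $s$, this proves~\eqref{eq:Ec} and~\eqref{eq:b}.

\emph{A clique.} For each page $u$ of a clique, rescale the weights $P_{uv}$ inside the clique so that their sum is $1$. Run the sweep on the clique alone with these weights, starting from $x$, and call the result $\hat x$. Its entries lie in $[\min x_U,\max x_U]$. By~\eqref{eq:rep},
\[
\abs{x_u^+-\hat x_u}\le\frac{CE}D+\frac CD\sum_{v\text{ before }u}\abs{x_v^+-\hat x_v},
\]
where $v$ runs over the clique. Since $(1+C/D)^D\le e^C$, we get $\abs{x_u^+-\hat x_u}\le CE/D$ with a larger $C$. This proves the claim on $x_U^+$ and, with the bound on $s$, also~\eqref{eq:kappa}.

For simultaneous sweeps from $p^0=0$, symmetry gives $\omega=\omega'=0$. In the other cases $U$ is a single clique, and it suffices to show $\osc(\hat x)\le(1-\eta^2/32)\,\omega$. We may assume $\omega>0$. After an affine change of scale, possibly a reflection, the entries of $x_U$ span $[0,1]$ and at least half of them are at most $1/2$.

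In a simultaneous sweep, each page reads at least $D/4$ of these low values, so its new value is at most $1-\eta/8$. In a sequential sweep, the same holds for the first $D/4$ pages of the clique. Each later page reads these $D/4$ new values, so its own is at most $1-\eta^2/32$. Reducing $\eta$ gives~\eqref{eq:omega}.
\end{proof}

\begin{lemma}\label{lem:bounded}
If $D$ is large enough, then $E(t)\le\Lambda$ and $E(t)\le C(1-\eta/(2D))^t$ for all $t$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that
\begin{equation}\label{eq:ind}
a\le a_0,\qquad\abs{x_i-y}\le\Lambda\quad\text{for all pages $i$ and all $y\in I$}.
\end{equation}
As $0\in I$, this implies $E\le\Lambda$. At time $0$, the interval $z_0+I$ lies within the range of the initial potentials. This range has length at most $\log M$, so~\eqref{eq:ind} holds.

Assume~\eqref{eq:ind} at time $t$. Since $\delta=D^{-2}$, we have $C\delta\Lambda\le\eta/D$ for large $D$. Lemma~\ref{lem:sweep} then gives $a'\le a_0$ and $\abs\xi\le2a_0+1$. So $\abs{\xi_i-y}\le\Lambda-1$ for $y\in I$. Induction along the sweep in~\eqref{eq:rep}, with~\eqref{eq:weights}, gives $\abs{x_i^+-y}\le\Lambda-\eta/D$. Every point of $I'+s$ is within $\eta/D$ of $I$, so~\eqref{eq:ind} holds at time $t+1$.

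Now let $N=E_c+6a/\eta$, so that $E\le N\le CE$. By~\eqref{eq:a} and~\eqref{eq:Ec},
\[
N'\le(1-\eta/D)E_c+(1-\eta/2)\,6a/\eta+C\delta N\le(1-\eta/(2D))N
\]
for large $D$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\nu=\eta/20$. There is a constant $t_0$ such that, if $D$ is large enough, then for all $t\ge t_0$ we have $\kappa(t)\ge2^{-t}$ and
\begin{equation}\label{eq:cone}
a\le\nu\kappa,\qquad\omega\le\nu\kappa,\qquad b\le(1-\eta/2)\kappa .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The inequalities persist.} Suppose that~\eqref{eq:cone} holds with $\kappa>0$. Then $E\le(1+\nu)\kappa$. For large $D$, the terms $C\delta E$ and $CE/D$ in Lemma~\ref{lem:sweep} are at most $\eta\nu\kappa/2$. Hence
\begin{align*}
\kappa'&\ge(1-2\nu)\kappa=(1-\eta/10)\kappa,\\
\max(a',\omega')&\le(1-\eta/2)\nu\kappa\le\nu\kappa',\\
b'&\le(1-\eta+5\nu)\kappa=(1-3\eta/4)\kappa\le(1-\eta/2)\kappa'.
\end{align*}
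So~\eqref{eq:cone} holds at the next time, and $\kappa'\ge\kappa/2$.

\emph{The inequalities are reached.} It remains to obtain~\eqref{eq:cone} with $\kappa\ge1$ at some time $t_0=2t_1$. By Lemmas~\ref{lem:sweep} and~\ref{lem:bounded}, the lower end of $z_t+I$ falls by at most $C/D$ in a sweep, and $\max_Up^t$ rises by at most $C/D$. Since $p_U^*\ge\log M+2$,
\[
\kappa(t)=p_U^*+z_t-\max_Up^t\ge2-Ct/D .
\]
Once $t_1$ is fixed, we thus have $\kappa(t)\ge1$ for $t\le2t_1$ if $D$ is large.

Let $\zeta=(1-\eta)^{t_1}+1/D$ and consider $t_1\le t\le2t_1$. By~\eqref{eq:a} and~\eqref{eq:omega}, both $a$ and $\omega$ are at most $C\zeta$. Then~\eqref{eq:kappa} gives
\[
\norm{x_U}_\infty=\kappa+\omega\le\bar\kappa:=\kappa(2t_1)+Ct_1\zeta .
\]
Let $\beta=\max(b-(1-\eta)\bar\kappa,0)$. Then $E_c\le\bar\kappa+\beta$, and~\eqref{eq:b} gives $\beta'\le(1-\eta)\beta+C\zeta$. As $\beta(t_1)\le\Lambda$, we get $\beta(2t_1)\le C\zeta$. So at time $2t_1$,
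\[
\max(a,\omega)\le Ct_1\zeta,\qquad b\le(1-\eta)\kappa+Ct_1\zeta,
\]
where $C$ does not depend on $t_1$ or $D$. Choose first $t_1$ and then $D$ so that $Ct_1\zeta\le\nu$. Since $\kappa\ge1$, this gives~\eqref{eq:cone}.
\end{proof}

{\em Proof of Theorem~\ref{thm:lower}}.
Fix $D$ large enough for the preceding lemmas. Statement (ii) was proved above. Statement (i) follows from Lemma~\ref{lem:bounded}. In runs (O), the hub has potential $z_{t-1}$ at time $t\ge1$, and its error is covered by $\abs s\le CE$.

For (iii), let $u\in U$, $v\in V$ and $t\ge t_0$. Lemma~\ref{lem:cone} and Proposition~\ref{prop:static} give
\[
p_v^t-p_u^t=x_v-x_u-(p_U^*-p_V^*)\ge\kappa-b-2^{-2^k}\ge\frac\eta2\,2^{-t}-2^{-2^k}.
\]
This is positive for $t<2^k-\log_2(2/\eta)$. As $k=\lfloor n/(36D^2)\rfloor$, statement (iii) follows. With the second choice of $r$, we also have $\abs U=\abs V=2^r\ge cn$. \qquad\endproof

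\section{A matching upper bound}\label{sec:upper}

We use the following separation bound, which is the case of degree two in~\cite[Theorem~1]{JPT}.

\begin{theorem}[\cite{JPT}]\label{thm:jpt}
Let a subset of $\mathbb R^N$, $N\ge2$, be defined by $N'$ polynomial equations and weak inequalities. Suppose that the polynomials have degree at most $2$ and integer coefficients of modulus at most $h$, and let $g$ be another such polynomial. The minimum of $g$ over a compact connected component of the set is either zero or has modulus at least
\[
\big(2^{4+N/2}\max(h,2N+2N')\big)^{-N4^N}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\alpha\in(1/2,1)$ be rational and let $M\ge1$. There is a constant $C$ such that the following holds whenever $\osc(p^0)\le\log M$, for simultaneous sweeps and for sequential sweeps in any orders.
\begin{enumerate}
\item[(a)] On an admissible graph with $n$ pages, Algorithm~\ref{alg:eff} converges in rank within $2^{Cn}$ sweeps.
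\item[(b)] On a strongly connected graph with $m$ arcs, Algorithm~\ref{alg:ideal} converges in rank within $2^{Cm}$ sweeps. For simultaneous sweeps we assume that $A+A^T$ is primitive.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F=\Theta$ in case (a) and $F=Z$ in case (b). The letter $K$ denotes quantities bounded by $n^{O(1)}$ in case (a) and by $2^{O(m)}$ in case (b). Its value may change from line to line. Note that $m\ge n$ in case (b).

\emph{Descent.} During a sweep, give each hyperlink the flow $\rho_{ij}=e^{p_i-p_j}$. In case (a), add a node $0$ of fixed potential $z$, with flows $\rho_{i0}=\eps e^{p_i-z}$ and $\rho_{0i}=\eps e^{z-p_i}$. Let $W$ be the total flow, and let $\mathrm{in}_i$ and $\mathrm{out}_i$ be the flows into and out of $i$.

A sweep consists of one step or of $n$ steps. A step adds $s_i=\frac12\log(\mathrm{in}_i/\mathrm{out}_i)$ to the updated pages; we put $s_i=0$ at the other nodes. Then $\sum\rho_{ij}(e^{2s_i}+e^{-2s_j})=2W$. With primes denoting values after the step,
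\begin{equation}\label{eq:descent}
W-W'=\frac12\sum\rho_{ij}(e^{s_i}-e^{-s_j})^2\ge\frac12\sum\rho_{ij}'(s_i+s_j)^2 .
\end{equation}
This is a quantitative form of the Lyapunov property in~\cite{Fercoq}. In case (b), $W=F$. In case (a), the inequality $\log y\le y-1$ gives, for every $p$,
\begin{equation}\label{eq:major}
\Theta(p)-\Theta(p^t)\le\big(W(p)-W(p^t)\big)/Z(p^t).
\end{equation}
So the whole run, including intermediate points, stays in the convex set $\Omega=\{F\le F(p^0)\}$.

\emph{Bounds on the flows.} On $\Omega$, all ratios of scores are at most $K$. In case (a), this holds because $\Theta(p^0)\le(1+\gamma)\log(Mn^2)$, so that $ST\le K$ by Lemma~\ref{lem:adm}. In case (b), a ratio is a product of flows along a simple path, hence at most $e^Z\le e^{Mm}$.

In case (a) we also have $Z,\eps\in[1/K,K]$, $W\le(1+2\gamma)Z(p^t)$ and $\rho_{i0}\rho_{0i}=\eps^2$. So in both cases all flows met during the run lie in $[1/K,K]$.

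\emph{A global rate.} Let $\Delta=\norm{p^{t+1}-p^t}_\infty$. We claim that
\begin{equation}\label{eq:two}
F(p^t)-F(p^{t+1})\ge\Delta^2/K,\qquad\norm{\nabla F(p^t)}_2\le K\Delta .
\end{equation}
In case (a), and for sequential sweeps in case (b), each updated page has a neighbour $j$ with $s_j=0$. For simultaneous sweeps in case (b), each page $i$ lies on a closed walk of odd length at most $3n$ in the undirected graph. Then $2s_i$ is an alternating sum of the numbers $s_j+s_l$ over the edges $\{j,l\}$ of this walk. The first inequality now follows from~\eqref{eq:descent} and~\eqref{eq:major}.

For the second, note that the neighbours of $i$ have moved by at most $\Delta$ when $i$ is updated. Hence $\abs{\log(\mathrm{in}_i/\mathrm{out}_i)}\le4\Delta$ at $p^t$. Moreover $\partial_iF(p^t)$ equals $\mathrm{out}_i-\mathrm{in}_i$, divided by $Z(p^t)$ in case (a). This proves~\eqref{eq:two}.

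On $\Omega$, the function $F$ is $(1/K)$-strongly convex in the directions $y$ with $\sum_iy_i=0$. In case (a), the Hessian form of $\log S$ is the variance of $y$ under the weights $e^{p_i}/S\ge1/K$. In case (b), the Hessian form is $\sum\rho_{ij}(y_i-y_j)^2$, and the graph is connected. Hence, for $p\in\Omega$,
\[
\osc(p-p^*)^2/K\le F(p)-F(p^*)\le K\norm{\nabla F(p)}_2^2 .
\]
By~\eqref{eq:two}, each sweep multiplies $F-F(p^*)$ by at most $1-1/K$. As $0\le F(p^*)\le F(p^0)\le K$, we obtain
\begin{equation}\label{eq:rate}
\osc(p^t-p^*)\le Ke^{-t/K}.
\end{equation}

\emph{Separation.} In case (a), consider the following system in the $2n+1$ variables $y,\bar y,\eps$:
\begin{gather*}
y_i\ge0,\qquad y_i\bar y_i=1,\qquad y_i\Big(\sum_jA_{ij}\bar y_j+\eps\Big)=\bar y_i\Big(\sum_jA_{ji}y_j+\eps\Big)\quad\text{for all }i,\\
\sum_iy_i=\sum_i\bar y_i,\qquad \eps\sum_iy_i=\gamma\sum_{i,j}A_{ij}y_i\bar y_j .
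\end{gather*}
In case (b), replace the last line by $y_1=1$ and $\eps=0$. By Theorem~\ref{thm:fercoq}, the system has exactly one solution. In it, $y$ is a HOTS vector with entries at most $K$. Clear the denominator of $\gamma$ and apply Theorem~\ref{thm:jpt} to $g=y_i-y_j$. If $p_i^*\ne p_j^*$, we get $\abs{p_i^*-p_j^*}\ge2^{-2^{O(n)}}/K$. By~\eqref{eq:rate}, the error stays below this bound after $K2^{O(n)}$ sweeps.
\end{proof}

\begin{corollary}
Fix a rational $\alpha\in(1/2,1)$ and start from the uniform vector. Over admissible graphs with $n$ pages, the worst-case number of iterations for convergence in rank of the effective HOTS algorithm is $2^{\Theta(n)}$. For the ideal HOTS algorithm it is $2^{\Theta(m)}$, over strongly connected graphs with at most $m$ arcs and $A+A^T$ primitive.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}, noting that $\widehat G$ has $O(n)$ arcs.
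\end{proof}

\section{Comparison with PageRank}\label{sec:comp}

A standard determinant estimate shows that the behaviour in Theorem~\ref{thm:lower} is impossible for PageRank.

\begin{proposition}
Fix a rational damping factor in $(0,1)$. Use uniform teleportation, and treat pages without outlinks as linking to every page. Then the power method for PageRank converges in rank within $O(n\log n)$ iterations, from any initial probability vector.
\end{proposition}

\begin{proof}
Write the damping factor as $a/b$ with positive integers $a,b$. Let $A$ be the completed adjacency matrix, $Q$ the diagonal matrix of its row sums, and $\pi$ the PageRank vector. Then $x=nQ^{-1}\pi$ solves $(bQ-aA^T)x=(b-a)\mathbf 1$. The matrix of this system is nonsingular and integral, and its columns have $\ell_1$ norm at most $2bn$. By Cramer's rule and Hadamard's inequality, distinct entries of $\pi$ differ by at least $n^{-1}(2bn)^{-n}$. The $\ell_1$ error after $t$ iterations is at most $2(a/b)^t$, and the result follows.
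\end{proof}

On the graphs of Theorem~\ref{thm:lower}, both HOTS and PageRank reduce the error by a constant factor per iteration. The difference lies in the number of digits needed to separate two scores, which is $O(n\log n)$ for PageRank and can be $2^{\Omega(n)}$ for HOTS.

\begin{remark}
The pages that are misordered in Theorem~\ref{thm:lower} have extremely close limit scores, as statement {\rm(i)} forces, and the constant $c$ is small. The theorem is a worst-case result and makes no prediction for typical web graphs. It does not cover the normalized HOTS algorithm of~\cite{Fercoq}, because row normalization removes the large internal weight that makes our cliques slow.
\end{remark}

\end{document}
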